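\documentclass{article}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{The Price of Ratio Exactly $2$ for\\ Data-Distributed Metric $k$-Center}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The points of a metric space are split among $L$ machines that speak in turn on a shared board. A machine can evaluate distances only among its own points and the posted points, and the centers must be posted. In this model, one pass over the machines gives a $(2+\epsilon)$-approximation for $k$-center with a number of posted points linear in $k$.

We show that ratio exactly $2$ costs much more. For every fixed $L\ge2$, one pass needs $\Theta(k^{L-1})$ points. For any fixed number of passes, the exponent of $k$ still grows linearly with $L$. The lower bounds hold for randomized protocols, and the upper bounds are deterministic. In particular, the constant-round $2$-approximation of size $O(k^2L)$ claimed by Aghamolaei and Ghodsi cannot exist in this model.
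\end{abstract}

\section{Introduction}
When data is spread over several servers, a clustering algorithm usually moves a few representative points and leaves the rest in place. We ask how many points must move in order to solve metric $k$-center within ratio $2$, the ratio of the classical sequential algorithms~\cite{gonzalez,hs}. The model is defined in \Cref{sec:pre}.

With $L$ machines, one round of simultaneous messages containing $kL$ points gives ratio $4$~\cite{malkomes}. A better ratio in one such round requires a constant fraction of the input~\cite{ckr}. Randomized algorithms reach $2+\epsilon$ with more rounds, at a cost that depends on the input size~\cite{im,haqi}. If the machines take turns, they can hand on the memory of a streaming algorithm. This gives ratio $2+\epsilon$ with $O(k\epsilon^{-1}\log\epsilon^{-1})$ points per machine~\cite{mk,guha}.

Aghamolaei and Ghodsi~\cite{ag} proposed to remove the $\epsilon$. Their algorithm first computes $kL$ points that cover the input within twice the optimal radius. It then uses a common ordering of the points to reduce the number of centers to $k$. They claim ratio $2$ with a constant number of rounds and $O(k^2L)$ points.

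The lower bounds that we know of do not exclude such a guarantee. The bound of~\cite{ckr} concerns one simultaneous round. Chen, Sun, Woodruff and Zhang~\cite{cswz} allow any number of rounds and prove a bound of $\Omega(kL)$ bits for message passing. The bounds of Guha~\cite{guha} concern single-pass algorithms that must also estimate the error of every cluster.

We show that no polynomial in $k$ and $L$ suffices in a constant number of rounds. Our approach is to encode the optimal radius as a string in which every machine contributes one digit. The string is revealed only after those machines have spoken, and every string requires different centers.

\Cref{sec:upper} gives the algorithms, and \Cref{sec:lower} gives the lower bounds.

\subsection{Contributions}
The \emph{size} of a protocol is the number of points that it posts. We allow $k+w$ centers, where $0\le w<k$, and compare their cost with the optimum for $k$ centers. The standard problem is $w=0$. \Cref{table:results} summarizes the results.

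\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|l|}
\hline
Ratio & Centers & Passes & Size & Source\\
\hline\hline
$4$ & $k$ & $1$ & $O(kL)$ & \cite{malkomes}\\
$2+\epsilon$ & $k$ & $1$ & $O(kL\epsilon^{-1}\log\epsilon^{-1})$ & \cite{mk,guha}\\
$2$ & $k$ & $k$ & $O(kL)$ & \cite{gonzalez}\\
\hline
$2$ & $k$ & $1$ & $\Theta(k^{L-1})$ & Thms.~\ref{thm:up1}, \ref{thm:low1}\\
$2$ & $k+w$ & $1$ & $\Theta\big(k^{L-1}/(w+1)^{L-2}\big)$ & Thms.~\ref{thm:up1}, \ref{thm:low1}\\
$2$ & $k$ & $P$ & $O\big(k^{1+\lceil (L-2)/P\rceil}\big)$ & Thm.~\ref{thm:upP}\\
$2$ & $k$ & $P$ & $\Omega(k^{m/P})$, $m=\big\lfloor\frac{2(L-P-1)}{P(P+1)}\big\rfloor$ & Thm.~\ref{thm:lowP}\\
\hline
\end{tabular}
\caption{Results for general metrics in the model of \Cref{sec:model}. In the last four rows, $L\ge2$ and $P$ are fixed, and the hidden constants depend on them.}
\label{table:results}
\end{table}

Thus the guarantee of~\cite{ag} is attainable with three machines, where $k^2$ is optimal for one pass. Every further machine costs another factor of $k$. Their algorithm can be run in two passes, and two passes already need $\Omega(k^{5/2})$ points with $18$ machines. \Cref{prop:example} also gives a seven-point input on which that algorithm fails.

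The lower bounds use two known ideas. One is to hide a few points among indistinguishable decoys, as in~\cite{ckr}; a comparison with an unperturbed execution also appears in~\cite{window}. The other is round elimination~\cite{mnsw}. To our knowledge, the counter of \Cref{sec:counter} and its use on all subsets of the machines are new.

\subsection{Preliminaries}\label{sec:pre}
We write $[t]=\{1,\dots,t\}$.

\subsubsection{Metric $k$-Center}
Let $(S,d)$ be a finite metric space. A set $X\subseteq S$ \emph{covers} $U$ with radius $\rho$ if every point of $U$ is within distance $\rho$ of $X$. The optimum $r^*$ is the least radius with which at most $k$ points of $S$ cover $S$. A $2$-approximation must cover $S$ with radius $2r^*$.

A set is \emph{$\rho$-separated} if its pairwise distances exceed $\rho$. If a $\rho$-separated set has more than $k$ points, then two of them share an optimal center, and so $\rho<2r^*$.

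\subsubsection{Protocols}\label{sec:model}
The set $S$ is partitioned into $S_1,\dots,S_L$, and machine $i$ holds $S_i$. The names of the points are public, and their number is arbitrary. In a \emph{pass}, machines $1,\dots,L$ take one turn each, in this order.

Let $B$ be the set of points posted so far. On its turn, machine $i$ sees the board and all distances within $S_i\cup B$. It posts some points of $S_i$ and may write any amount of other text. At the end, machine $L$ names a subset of $B$ as the output. A protocol with zero passes outputs $\emptyset$.

A protocol has size $s$ if it never posts more than $s$ points. Text and local computation are free. A randomized protocol has shared random bits and must succeed with probability at least $2/3$ on every input.

\subsubsection{Massively Parallel Computation (MPC)}
Consider an $R$-round MPC algorithm that accesses the metric only through distances between points held by the same machine, and whose machines output only points that they hold. Suppose that at most $s$ distinct points ever leave their original machine. Posting every message simulates this algorithm in $R$ passes with size at most $s+k$. So our lower bounds apply to such algorithms. They do not apply to algorithms that exploit coordinates or other encodings of the points.

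\section{Algorithms for Ratio Exactly $2$}\label{sec:upper}
We first explain why the algorithm of~\cite{ag} does not provide an upper bound. Its subroutine scans the points in a fixed order and keeps every point that is not yet covered. Following its specification, we take its answer for $\kappa$ to be the cover found at the least radius at which the scan keeps $\kappa$ points.

Every machine first runs the subroutine for $\kappa=k$. The union $C$ of the answers is broadcast and moved to the front of the order. Machine $i$ then runs the subroutine on $S_i\cup C$ for all $\kappa\le k$. The output is a union of one answer per machine, selected by the reported radii, that has at most $k$ points.

\begin{proposition}\label{prop:example}
For every $0<\eta<1$, there is an input with $k=L=2$ and seven points on which this algorithm cannot return a solution of cost below $(4-\eta)r^*$.
\end{proposition}
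\begin{proof}
Join $o$ to $a_1,b_1,a_2,b_2$ by edges of length $1$. Join $b_i$ to $p_i$ by an edge of length $2-\eta$, and join $p_1$ to $p_2$ by an edge of length $1$. In the shortest-path metric, $\{o,p_1\}$ gives $r^*=1$. Let $S_1=(a_1,b_1,p_1,o)$ and $S_2=(a_2,b_2,p_2)$, in this order.

The first phase gives $C=(a_1,b_1,a_2,b_2)$. In the second phase, machine $i$ reports $\{a_1,p_i\}$ with radius $2$ and $\{a_1\}$ with radius $4-\eta$. Both machines report the same radii, so the same $\kappa$ is selected for both. The union has three points for $\kappa=2$, and it has cost $4-\eta$ for $\kappa=1$.
\end{proof}

In this example, the two machines add points of the same optimal cluster at the same time. Taking turns avoids this, but a machine must then answer for every radius that may turn out to be $2r^*$. \Cref{alg:refine} does so with farthest-first traversals~\cite{gonzalez}.

\begin{definition}[Valid Triple]
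A triple $(J,C,E)$ consists of an interval $J=[\alpha,\beta)$ and two point sets. It is \emph{valid} for $U$ if $|C|\le k$ and, for every $\rho\in J$, the set $C$ is $\rho$-separated and $C\cup E$ covers $U$ with radius $\rho$.
\end{definition}

\begin{algorithm}[h]
\caption{Refinement of a Triple by Machine $i$}\label{alg:refine}
\begin{algorithmic}[1]
\Require{A triple $(J,C,E)$ and an integer $\Delta\ge1$}
\Ensure{A list of triples with disjoint intervals inside $J$}
\State{Order $S_i$ greedily as $p_1,p_2,\dots$, so that $p_j$ maximizes $\delta_j=d(p_j,C\cup\{p_1,\dots,p_{j-1}\})$, where $d(p,\emptyset)=\infty$.}
\State{Post the points $p_j$ with $j\le k$.}
\State{Let $j(\rho)=|\{j:\delta_j>\rho\}|$. Discard every $\rho\in J$ with $|C|+j(\rho)>k$.}
\For{$t=0,\dots,\lfloor k/\Delta\rfloor$}
\State{$J_t\gets$ the remaining radii $\rho$ with $\lfloor j(\rho)/\Delta\rfloor=t$}
\State{$C_t\gets C\cup\{p_j:j\le t\Delta\}$}
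\State{$E_t\gets E\cup\{p_j:t\Delta<j<(t+1)\Delta,\ j\le k\}$}
\State{Output $(J_t,C_t,E_t)$ if $J_t\ne\emptyset$.}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:refine}
If the input of \Cref{alg:refine} is valid for $U$, then every output is valid for $U\cup S_i$. Every discarded radius is less than $2r^*$.
\end{lemma}
\begin{proof}
The sequence $\delta_j$ is nonincreasing, so each $J_t$ is a half-open interval. The set $C\cup\{p_j:j\le j(\rho)\}$ is $\rho$-separated and covers $S_i$ with radius $\rho$. If it has more than $k$ points, then $\rho<2r^*$. Otherwise, for the $t$ with $\rho\in J_t$, it contains $C_t$ and is contained in $C_t\cup E_t$.
\end{proof}

\begin{theorem}\label{thm:up1}
For $L\ge2$, a deterministic one-pass protocol of size at most $Lk\big(1+\frac{kL}{w+1}\big)^{L-2}$ finds at most $k+w$ points that cover $S$ with radius $2r^*$.
\end{theorem}
\begin{proof}
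Let $\Delta=1+\lfloor w/L\rfloor\ge(w+1)/L$, and start with $([0,\infty),\emptyset,\emptyset)$. Each machine refines all triples of its predecessor. Machine $L$ does this without posting. It selects the triple that contains the least surviving radius, posts its own points of $C\cup E$, and outputs $C\cup E$.

By \Cref{lem:refine}, the radius $2r^*$ survives, so the output has cost at most $2r^*$. It has at most $k+L(\Delta-1)\le k+w$ points. Machine $i<L$ posts at most $k(1+k/\Delta)^{i-1}$ points, and machine $L$ posts at most $k$.
\end{proof}

With more passes, we can narrow the interval first, as in parametric search~\cite{megiddo}.

\begin{theorem}\label{thm:upP}
Let $L\ge2$ and $b=\lceil(L-2)/P\rceil$. A deterministic $P$-pass protocol of size at most $P(k+1)^{b+1}+k$ finds a $2$-approximation with at most $k$ centers.
\end{theorem}
\begin{proof}
Use $\Delta=1$, so that $E$ is always empty. Between passes, keep one triple with interval $[\alpha,\beta)$ that is valid for the machines processed so far. We maintain that $\alpha\le2r^*$, and that a solution of cost at most $\beta$ is stored if $\beta<\infty$.

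Suppose that more than $b+2$ machines are unprocessed. The next $b$ machines refine the triple into at most $(k+1)^b$ triples. The later machines test the left endpoint $\rho$ of each interval, by extending $C$ greedily to a $\rho$-separated cover. The test fails as soon as a $(k+1)$-st point is needed, and then $\rho<2r^*$. This pass posts at most $(k+1)^b+k(k+1)^b=(k+1)^{b+1}$ points.

Let $\beta'$ be the least successful endpoint, or $\beta$ if there is none, and store its solution. If $\beta'=\alpha$, or if the radii just below $\beta'$ were discarded, then $\beta'\le2r^*$ and we stop. Otherwise some triple has an interval $[\alpha',\beta')$, and its test failed. Keeping this triple preserves the invariant.

After at most $P-1$ such passes, at most $b+2$ machines are unprocessed. They finish as in \Cref{thm:up1}, posting at most $(k+1)^{b+1}+k$ points. If no radius survives, they output the stored solution. If $2r^*<\beta$, then $2r^*$ survives and the output is correct. If $2r^*\ge\beta$, then either kind of output has cost at most $\beta\le2r^*$.
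\end{proof}

For fixed $L$, both protocols run in polynomial time, and their text consists of polynomially many (in $k$) names and distances.

\section{Lower Bounds for Ratio Exactly $2$}\label{sec:lower}
Fix the number $w$ of extra centers. We build hard inputs by wrapping a given family of inputs in a layer that wastes one pass. A layer lets the protocol ignore a few machines of the inner input, so we use a relaxed notion of solution.

\begin{definition}[Families and Solutions]
A \emph{$k$-family} is a finitely supported distribution on pairs $(d,r)$ with the following properties. The metric $d$ is defined on fixed nonempty sets of names, one for each machine. Distinct points have distance in $[1,3]$. Finally, $1\le r<3/2$, and at most $k$ points cover all points with radius $r$.

A \emph{$D$-solution} of $(d,r)$ is a set of at most $k+w$ points that covers, with radius $2r$, the points of all but at most $D$ machines.
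\end{definition}

The protocol is not told $r$. Since $r^*\le r$, every $2$-approximation with at most $k+w$ centers is a $0$-solution. By averaging over the random bits, it is enough to bound the success probability of deterministic protocols on a family.

The \emph{trivial family} has one point per machine, all distances equal to $1$, and $r=1$. It is a $k$-family for every $k\ge1$.

\subsection{A Counter}\label{sec:counter}
Fix integers $m,\theta\ge1$. We define a graph whose vertices are called \emph{types}.

A \emph{role} is a set $A\subseteq[m]$ that contains $m$. For every role $A$ and every string $u\in[\theta]^{\min A}$, there is a type $(u,A)$. Its \emph{level} is $\min A$, and its \emph{label} is the pair formed by $A$ and the last digit of $u$. The types of level $m$ are the \emph{leaves}. There are also \emph{final types} $e_1,\dots,e_\theta$ of level $m+1$, where $e_j$ has label $(\{m\},j)$ and no string.

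Adjacency is given by two rules.
\begin{enumerate}
\item Types with the same label are adjacent. In particular, every type is adjacent to itself.
\item If $i=\min A<m$, then $(u,A)$ is adjacent to $(u',A\setminus\{i\})$ whenever $u$ and $u'$ agree before position $i$ and $u'_i>u_i$.
\end{enumerate}

Now fix $v\in[\theta]^m$. A type $(u,A)$ is \emph{critical} for $v$ if $u$ is a prefix of $v$. It is \emph{high} if $u$ is lexicographically at least the prefix of $v$ of the same length. All final types are high, and $e_{v_m}$ is critical.

We partition the high types into \emph{groups}. For a role $A$ with $i=\min A<m$, the group $G_A$ contains the critical type of role $A$. It also contains every high type that has the label of the critical type of role $A\setminus\{i\}$ and whose string first differs from $v$ at position $i$. The remaining high types are grouped by label.

By the two rules, every group is a clique. There are $2^{m-1}\theta$ labels and $2^{m-1}$ roles, so there are at most $2^m\theta$ groups. \Cref{lem:counter} shows that these few groups can force the choice of one particular leaf out of $\theta^m$.

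\begin{lemma}\label{lem:counter}
Let $Y$ be a set of high types with at most one type from each group. Suppose that every critical type of level at most $m$ is adjacent to a member of $Y$ of the same or a smaller level. Then $Y$ contains all these critical types. Moreover, the critical leaf is the only member of $Y$ adjacent to $e_{v_m}$.
\end{lemma}
\begin{proof}
We use induction on the level. Let $x$ be critical with role $A$ and level $i\le m$. Let $y\in Y$ be adjacent to $x$ and have level at most $i$.

If $y$ had level $j<i$, then by Rule 2 its string would agree with $v$ before position $j$ and be smaller at position $j$. Then $y$ would not be high. So $y$ has level $i$, and hence the label of $x$.

If $y\ne x$, then its string first differs from $v$ at some position $j<i$, because its last digit is $v_i$. So $y\in G_{A\cup\{j\}}$. By induction, $Y$ already contains the critical type of this group, which has level $j$. This is a contradiction, so $y=x$.

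The neighbors of $e_{v_m}$ are the types with the label of the critical leaf. Among these, $e_{v_m}$ is in the group of the critical leaf. Every other high one, apart from the critical leaf, is in a group $G_{\{j,m\}}$. In all these groups, the member of $Y$ is a critical type of level at most $m$.
\end{proof}

\subsection{Wrapping a Family}\label{sec:wrap}
Take an \emph{inner} $k'$-family on sets $Z_1,\dots,Z_\ell$, and integers $g,M\ge1$ and $D\ge0$. Let $\mathcal I$ be a set of increasing tuples from $[\ell]$ in which every machine occurs. Either all tuples have length $m$, or all have length $m+1$. Each tuple will carry copies of the counter, with level $i$ on its $i$-th machine. Let
\begin{equation}\label{eq:k}
k\ge 2k'+g\,|\mathcal I|\,2^m\theta .
\end{equation}
We construct an \emph{outer} $k$-family on these $\ell$ machines, followed by at least $D+1$ new machines.

\paragraph{Scales.}
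Put $T=\theta^m$, and identify each string in $[\theta]^m$ with its lexicographic rank in $[T]$. Let $\tau_j=2+j/T$ for $0\le j\le T$. For $u\in[T]$, define
\[
f_u(t)=
\begin{cases}
\tau_{u-1}/2+(t-1)/T & \text{if }1\le t<2,\\
\tau_{u-1}+(t-2)/T & \text{if }2\le t\le3.
\end{cases}
\]
This function is strictly increasing and has values in $[1,3]$. It equals $t/T+\lambda\chi(t)$, where $\lambda=\tau_{u-1}/2-1/T\ge0$ and $\chi(t)\in\{1,2\}$. Every symmetric assignment of the values $1$ and $2$ is a metric, so $f_u$ maps metrics with distances in $[1,3]$ to metrics. For $1\le t<3/2$,
\begin{equation}\label{eq:scale}
2f_u(t)=f_u(2t)\in[\tau_{u-1},\tau_u).
\end{equation}

\paragraph{Rows and columns.}
For each distance matrix $\sigma$ on $Z_a$ that occurs in the inner family, fix a partition of $Z_a$ into at most $k'$ numbered \emph{parts} that minimizes the largest diameter. If $\sigma$ comes from an inner input $(d',r')$, then every part has diameter at most $2r'$.

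Machine $a\le\ell$ has one \emph{row} for every \emph{guess} $u\in[T]$, every such matrix $\sigma$, and every \emph{serial number} in $[M]$. The row has one point for every choice of
\begin{itemize}
\item an \emph{image} $z\in Z_a$ and a \emph{column} $c\in[g]$,
\item a tuple $I\in\mathcal I$ that contains $a$, say in position $i$, and
\item a type of level $i$ that is critical for the guess $u$.
\end{itemize}
The \emph{default distance} $d_0$ between two distinct points is as follows.
\begin{itemize}
\item In the same row, it is $1$ if the images are equal, and $f_u(\sigma(z,z'))$ if the images $z,z'$ differ. This value is capped at $2$ if the points share a column or their images share a part.
\item In different rows, possibly on different machines, it is $2$ if the points have the same column, the same tuple and adjacent types. Otherwise it is $\tau_{\max(u,u')}$, where $u,u'$ are the two guesses.
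\end{itemize}

\paragraph{Random choices.}
Independently draw an inner input $(d',r')$, a uniform $v\in[T]$, and uniform $\nu_1,\dots,\nu_\ell\in[M]$. Set $r=f_v(r')$. From now on, critical types, high types and groups refer to $v$.

The \emph{special} row of machine $a$ has guess $v$, serial number $\nu_a$, and the matrix of $d'$ on $Z_a$. Its points are special, and the points of the other rows are \emph{ordinary}. On the rows, the outer distance $d$ equals $d_0$ except in three cases.
\begin{enumerate}
\item[(a)] Special points on different machines, with images $z,z'$, have distance $f_v(d'(z,z'))$.
\item[(b)] A special point has distance $3$ from every ordinary point of a later machine.
\item[(c)] A special point of a final type has distance $3$ from every ordinary point that has the same tuple and whose type is the critical leaf.
\end{enumerate}

\paragraph{Clusters.}
A point with guess at least $v$ has a high type. Partition the ordinary points of this kind into \emph{high clusters}, according to their column, tuple and group. Partition the points with guess below $v$ into \emph{low clusters}, according to the number of the part that contains their image. By \eqref{eq:k}, we can add empty clusters so that there are exactly $k-k'$ clusters.

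Every cluster $K$ gets a \emph{hub} on the last machine and one \emph{pendant} on each new machine. The hub has distance $\tau_{v-1}/2$ from the members and pendants of $K$, and distance $2$ from all other ordinary points. A pendant of $K$ has distance $2$ from the members and the other pendants of $K$. All remaining distances that involve hubs or pendants are $3$.

\begin{lemma}\label{lem:family}
The pairs $(d,r)$ form a $k$-family.
\end{lemma}
\begin{proof}
A high cluster has diameter at most $2$. Within a row this follows from the cap, and between rows it holds because groups are cliques. In a low cluster, two points of one row are within distance $2$ by the cap, and points of different rows are within $\tau_{v-1}$. So every cluster, together with its pendants, has diameter at most $\tau_{v-1}$.

All distances lie in $[1,3]$. Hence $d(p,q)\le d(p,y)+d(y,q)$ can fail only if both terms on the right are below $2$. Such distances occur only within a row, between special points, or between a hub and a member or pendant of its cluster. This leaves three cases.

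Case 1: The three points are in one ordinary row, or all three are special. There, $d$ comes from a metric by applying some $f_u$, replacing each point with copies at mutual distance $1$, and capping some entries at $2$. The first two steps preserve the triangle inequality. So does the third, since a lowered term on the right equals $2$.

Case 2: The point $y$ is a hub. The right side is $\tau_{v-1}$, and the diameter bound applies.

Case 3: The point $y$ is ordinary, $q$ is its hub, and $p$ is in its row. Then $d(p,q)\le2$.

So $d$ is a metric. By \eqref{eq:scale}, $1\le\tau_{v-1}/2\le r<3/2$. The $k-k'$ hubs cover all nonspecial points with radius $r$. For each of the at most $k'$ inner centers, take one special point with that image. These points cover the special points with radius $f_v(r')=r$.
\end{proof}

In \Cref{lem:clean}, we show that the pendants use up almost all centers, so that \Cref{lem:counter} applies in most columns.

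\begin{lemma}\label{lem:clean}
Every $D$-solution $X$ of $(d,r)$ has at most $k'+w$ special points. Moreover, at least $g-2k'-w$ columns $c$, called \emph{clean}, contain no special point of $X$ and have the following property for every $I\in\mathcal I$.

If the nonspecial points of $X$ cover, with radius $2r$, all special points with column $c$ and tuple $I$, then $I$ has length $m$, and $X$ has a point in column $c$ whose type is the critical leaf.
\end{lemma}
\begin{proof}
At least one new machine is covered. Since $2r<3$, every cluster has a member, hub or pendant in $X$. Choose one such point as the representative of the cluster. The $k-k'$ representatives are distinct and nonspecial, so at most $k'+w$ points of $X$ remain. Call a column clean if it contains none of the remaining points and no representative of a low cluster. This excludes at most $2k'+w$ columns.

Let $c$ be clean, and let $Y$ be the set of types of the points of $X$ with column $c$ and tuple $I$. These points represent distinct high clusters. So $Y$ consists of high types, at most one from each group.

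Suppose that a nonspecial $y\in X$ is within $2r$ of a special point $p$ with column $c$ and tuple $I$. Then $y$ is ordinary. The guess of $p$ is $v$, and $2r<\tau_v$ by \eqref{eq:scale}. Therefore $y$ has column $c$, tuple $I$, and a type adjacent to that of $p$. By (b), its level is at most that of $p$.

Every critical type of level at most $m$ occurs on such a point $p$. So \Cref{lem:counter} applies, and $Y$ contains the critical leaf. If $I$ had length $m+1$, there would also be such a point $p$ of type $e_{v_m}$. By \Cref{lem:counter}, the type of the point $y$ that covers it would be the critical leaf. This contradicts (c).
\end{proof}

\subsection{The First Pass}
Fix a deterministic protocol of size $s$. The default distance $d_0$ is a metric, by Case 1 in the proof of \Cref{lem:family}. Extend it by putting each hub and pendant at distance $3$ from all other points. Let $B_0$ be the set that machines $1,\dots,\ell$ post in their first turns on this input. The set $B_0$ does not depend on any random choice.

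\begin{definition}[Safe Choice]
The choice $(v,\nu_1,\dots,\nu_\ell)$ is \emph{safe} if
\begin{enumerate}
\item for every $a$, no point of $B_0$ on machine $a$ has serial number $\nu_a$, and
\item if the tuples have length $m+1$, then no point of $B_0$ has the critical leaf as its type.
\end{enumerate}
\end{definition}

By the union bound, the two conditions fail with probability at most $s/M$ and $s/T$, respectively.

\begin{lemma}\label{lem:safe}
For a safe choice, machines $1,\dots,\ell$ post exactly $B_0$ in the first pass. The board after the first pass contains no special point and does not depend on the inner input.
\end{lemma}
\begin{proof}
Suppose that the machines before $a\le\ell$ acted as they do on $d_0$. Machine $a$ sees only its own points and ordinary points of $B_0$ from earlier machines. A pair changed by (a) or (b) contains either a special point of another machine or a point of a later machine. So machine $a$ sees no such pair. To see a pair changed by (c), it would need a posted point whose type is the critical leaf, and safety excludes this. Hence machine $a$ also acts as it does on $d_0$.

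The new machines then see only ordinary points, hubs and pendants. The distances among these are determined by their names and by $v$.
\end{proof}

\begin{theorem}\label{thm:low1}
Let $L\ge2$. Every randomized one-pass protocol that covers $S$ with radius $2r^*$ using at most $k+w$ centers has size at least
\[
\frac{w+1}{3}\left\lfloor\frac{k}{2^{L+1}(w+1)}\right\rfloor^{L-1}.
\]
For fixed $L$ and $0\le w<k$, the optimal size is $\Theta\big(k^{L-1}/(w+1)^{L-2}\big)$.
\end{theorem}
\begin{proof}
Let $\theta$ be the value of the floor, and assume that $\theta\ge1$. Wrap the trivial family on $\ell=m=L-1$ machines, with $k'=1$, $D=0$ and one new machine. Use the single tuple $(1,\dots,m)$, and take $g=2w+3$ and $M=(w+1)T$. Condition \eqref{eq:k} holds because
\[
2+(2w+3)2^m\theta\le(w+1)2^{m+2}\theta\le k.
\]

Suppose that the choice is safe and that the output $X$ is a $0$-solution. By \Cref{lem:safe}, $X$ has no special point, and its ordinary points lie in $B_0$. By \Cref{lem:clean}, there are $w+1$ clean columns, and each contains a point of $B_0$ whose type is the critical leaf.

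The expected number of such points in $B_0$ is at most $s/T$. By Markov's inequality, the success probability is at most
\[
\frac sM+\frac{s}{(w+1)T}=\frac{2s}{(w+1)T}.
\]
This is at least $2/3$ only if $s\ge(w+1)\theta^{L-1}/3$.

If $\theta=0$, then $k/(w+1)<2^{L+1}$. The asymptotic bound then follows from $s\ge k$, which holds because the input may consist of $k$ distant clusters. \Cref{thm:up1} gives the matching upper bound.
\end{proof}

\subsection{Several Passes}
In a second pass, the protocol may know $v$ and post the critical leaf. The final types make this insufficient: in every tuple, some machine still needs special centers. By using all tuples, we ensure that all but $m$ machines need them.

\begin{lemma}\label{lem:elim}
Let $\ell\ge m+1$, and let $\mathcal I$ consist of all increasing $(m+1)$-tuples from $[\ell]$. Let $g>2k'+w$ and $M=T$. Suppose that every deterministic $(P-1)$-pass protocol of size $s$ finds a $(D+m)$-solution of the inner family with probability at most $q$. Then every deterministic $P$-pass protocol of size $s$ finds a $D$-solution of the outer family with probability at most $q+2s/T$.
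\end{lemma}
\begin{proof}
Let $X$ be a $D$-solution of the outer input, and let $X'$ be the set of images of its special points. We first show that $X'$ is a $(D+m)$-solution of the inner input.

By \Cref{lem:clean}, $|X'|\le k'+w$ and there is a clean column $c$. Call machine $a\le\ell$ \emph{exposed} if one of its special points in column $c$ is farther than $2r$ from all nonspecial points of $X$. By \Cref{lem:clean}, every tuple contains an exposed machine. So at most $m$ of the first $\ell$ machines are not exposed. Hence all but at most $D+m$ of them are both exposed and covered by $X$.

Take such a machine $a$ and any $z\in Z_a$. The distance from a special point to a nonspecial point does not depend on the image of the special point. So some special point $p$ with image $z$ and column $c$ is covered only by special points of $X$. Let $y$ be one of these, with image $z'$.

The point $y$ is not in column $c$, because $c$ is clean. This leaves three possibilities: $z=z'$, or $z$ and $z'$ share a part of $Z_a$, or
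\[
f_v(d'(z,z'))=d(p,y)\le2r=f_v(2r').
\]
In each case, $d'(z,z')\le2r'$. So $X'$ covers $Z_a$ with radius $2r'$, as required.

Now fix an outer protocol and a safe choice. We define an inner protocol with $P-1$ passes. By \Cref{lem:safe}, it knows the outer board after the first pass without communication. In each later pass, inner machine $a$ plays outer machine $a$, and inner machine $\ell$ then plays the new machines.

Machine $a$ knows its own distance matrix, and hence its special row. It copies the outer message as text and marks which of the points are special. Whenever a special point is posted, it posts the image of that point.

A distance that involves a nonspecial point is determined by $v$, the two names, and which of the points is special. A distance between two special points is determined by their names and the inner distance between their images. These images are posted or belong to the current machine, so the simulation can continue.

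The inner protocol outputs $X'$. It posts at most $s$ points; on inputs outside the family, we stop it before it exceeds this number. So the outer protocol succeeds with probability at most $q$, conditioned on any safe choice. The choice is unsafe with probability at most $2s/T$.
\end{proof}

\begin{theorem}\label{thm:lowP}
Let $P\ge1$, and suppose that $m=\big\lfloor\frac{2(L-P-1)}{P(P+1)}\big\rfloor\ge1$. Every randomized $P$-pass protocol that covers $S$ with radius $2r^*$ using at most $k+w$ centers has size at least
\[
\frac1{3P}\left\lfloor\frac{1}{5\cdot4^L}\Big(\frac{k}{w+1}\Big)^{1/P}\right\rfloor^{m}.
\]
\end{theorem}
\begin{proof}
Let $\theta$ be the value of the floor, and assume that $\theta\ge1$. Put $D_j=(P-j)m$. Let $k_j=(w+1)(5\cdot4^L\theta)^j$ for $j<P$, and let $k_P=k$. Then $k_j\ge5\cdot4^L\theta k_{j-1}$ for $1\le j\le P$.

Let $\mathcal F_0$ be the trivial $k_0$-family on $D_0+1$ machines. For $j\ge1$, obtain the $k_j$-family $\mathcal F_j$ by wrapping $\mathcal F_{j-1}$ as in \Cref{lem:elim}, with $D=D_j$, $g=3k_{j-1}$ and $D_j+1$ new machines. The total number of machines is
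\[
\sum_{j=0}^P(D_j+1)=\frac{mP(P+1)}2+P+1\le L.
\]
Any spare machines are added as new machines in the last step. We have $g>2k_{j-1}+w$, because $k_{j-1}>w$. Condition \eqref{eq:k} holds because $|\mathcal I|2^m\le4^L$.

The empty set is not a $D_0$-solution of $\mathcal F_0$, so a protocol with zero passes never succeeds on it. By \Cref{lem:elim} and induction, a $j$-pass protocol of size $s$ finds a $D_j$-solution of $\mathcal F_j$ with probability at most $2js/T$. Since $D_P=0$, success probability $2/3$ requires $s\ge\theta^m/(3P)$.
\end{proof}

For fixed $L$ and $P$, the hard inputs have $k^{O(1)}$ points. Indeed, the distance matrix of a machine with rows is fixed, and that of a new machine depends only on $v$. So at most $T$ matrices $\sigma$ occur per machine in each step.

The bounds also hold, with $k-1$ in place of $k$, for sets of equal size and for any larger number of machines. Pad the input with points at distance $1$ from each other and at distance $3$ from the rest. The padding takes one center and carries no information.

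Given $P$ and a polynomial in $k$ and the number of machines, choose $L$ large in \Cref{thm:lowP} and pad to $k$ machines. Every machine then holds $n^{1-\Omega(1)}$ of the $n$ points, and the required size exceeds that polynomial for large $k$. So the impossibility also holds in the sublinear-memory setting of~\cite{ag}.

\section{Conclusion and Open Problems}
In general metrics with oracle access and a fixed number of machines, the one-pass cost of ratio exactly $2$ is $\Theta(k^{L-1})$ points. A fixed number of further passes reduces the exponent only by a constant factor.

Three questions remain. For large $L$, the exponent with $P$ passes lies between roughly $2L/(P^2(P+1))$ and $L/P$, and we do not know its dependence on $P$. Our constructions use only $O(\log k)$ machines, so they do not determine the cost when $L$ is much larger. Finally, it is open whether similar bounds hold for the number of communicated bits when the points have explicit coordinates.

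\begin{thebibliography}{99}
\bibitem{gonzalez} T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science}, 38:293--306, 1985.
\bibitem{hs} D.~S. Hochbaum and D.~B. Shmoys. A best possible heuristic for the $k$-center problem. \emph{Mathematics of Operations Research}, 10(2):180--184, 1985.
\bibitem{malkomes} G.~Malkomes, M.~J. Kusner, W.~Chen, K.~Q. Weinberger, and B.~Moseley. Fast distributed $k$-center clustering with outliers on massive data. In \emph{NIPS}, 2015.
\bibitem{ckr} A.~Chiplunkar, S.~Kale, and S.~Natarajan Ramamoorthy. How to solve fair $k$-center in massive data models. In \emph{ICML}, 2020. arXiv:2002.07682.
\bibitem{im} S.~Im and B.~Moseley. Brief announcement: Fast and better distributed MapReduce algorithms for $k$-center clustering. In \emph{SPAA}, 2015.
\bibitem{haqi} A.~Haqi and H.~Zarrabi-Zadeh. Almost optimal massively parallel algorithms for $k$-center clustering and diversity maximization. In \emph{SPAA}, 2023.
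\bibitem{mk} R.~M. McCutchen and S.~Khuller. Streaming algorithms for $k$-center clustering with outliers and with anonymity. In \emph{APPROX}, 2008.
\bibitem{guha} S.~Guha. Tight results for clustering and summarizing data streams. In \emph{ICDT}, pages 268--275, 2009.
\bibitem{ag} S.~Aghamolaei and M.~Ghodsi. A $2$-approximation algorithm for data-distributed metric $k$-center. arXiv:2309.04327, 2023.
\bibitem{cswz} J.~Chen, H.~Sun, D.~P. Woodruff, and Q.~Zhang. Communication-optimal distributed clustering. In \emph{NIPS}, 2016. arXiv:1702.00196.
\bibitem{window} Optimal bounds for sliding-window $k$-center. arXiv:2612.12019, 2026.
\bibitem{mnsw} P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{Journal of Computer and System Sciences}, 57(1):37--49, 1998.
\bibitem{megiddo} N.~Megiddo. Applying parallel computation algorithms in the design of serial algorithms. \emph{Journal of the ACM}, 30(4):852--865, 1983.
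\end{thebibliography}

\end{document}
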